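# The Exact Dissimilarity Threshold for Singular Haplotype Reconstruction with Linearly Many Fragment Accesses and Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the linear time algorithms of Chen, Fu, Schweller, Yang, Zhao and Zhu can be improved by algorithms that, like theirs, access whole fragments and use small memory. In their model, $n$ fragments of length $m$ come in arbitrary proportions from two haplotypes of dissimilarity at least $\beta$. Each entry is wrong with probability at most $\alpha_1$ and missing with probability at most $\alpha_2$. For constant rates with $\alpha_1>0$ and $2\alpha_1+\alpha_2<1$, we show that the threshold is $\beta^*=\alpha_1/(1-\alpha_1-\alpha_2)$.

If $\beta>\beta^*$, then three passes, $O(nm)$ time and $O(m\log n)$ bits of memory suffice, provided that $m\ge C\log n$ and each haplotype has at least $C\log m$ fragments, for a large constant $C$. If $\beta\le\beta^*$, the same task is solvable in polynomial time with the same memory. However, every randomized algorithm with $n^{1-\Omega(1)}$ bits of memory then needs $\Omega(n\log n/(\log\log n)^5)$ fragment accesses, even if it chooses them adaptively. This lower bound uses no complexity assumption. Its instances have $m=\Theta(\log n)$, and one haplotype has only $\Theta(\log m)$ fragments.

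## 1. Introduction

A *haplotype* lists the letters that one copy of a chromosome carries at its Single Nucleotide Polymorphism (SNP) sites. Sequencing produces fragments of both copies, with errors and holes, and does not tell which copy a fragment came from. The singular haplotype reconstruction problem is to recover the two haplotypes from these fragments.

Chen et al. [7] proposed a probabilistic model for this problem, with an inconsistency rate $\alpha_1$, an incompleteness rate $\alpha_2$ and a dissimilarity rate $\beta$. For small rates with $\beta>4\alpha_1$, their algorithm SHR-One runs in linear time and fails with probability

$$O(ne^{-cm}+me^{-cs}), \tag{1}$$

where $s$ is the number of fragments of the rarer haplotype and $c>0$ is a constant. No balance between the haplotypes is required. Their algorithms SHR-Two and SHR-Three do not need to know the rates, but require $\beta(1-2\alpha_1-2\alpha_2)>2\alpha_1$. All three process one whole fragment at a time and can be implemented with $O(m\log n)$ bits of memory. Later work (see, e.g., [15, 20]) studied how many fragments are needed when the haplotypes differ at every site and the error rate is uniform. It does not address how small $\beta$ can be for a fast algorithm.

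In this paper, we answer that question for algorithms with $O(n)$ fragment accesses and small memory. The guarantee (1) is attainable if and only if

$$\beta>\beta^*=\frac{\alpha_1}{1-\alpha_1-\alpha_2}.$$

Above $\beta^*$, we give a deterministic three-pass algorithm that uses the three rates (Theorem 5). Our main result is that, at or below $\beta^*$, an algorithm with $n^{1-\Omega(1)}$ bits of memory needs $\Omega(n\log n/(\log\log n)^5)$ accesses to attain (1) (Theorem 7). For algorithms that scan the matrix in order, the lower bound becomes polynomially larger (Theorem 8). The obstacle is computational, because polynomial time and small memory suffice for every constant $\beta>0$ (Theorem 9).

The lower bounds use two features of the model in [7]: one haplotype may be rare, and the error rates are only upper bounds. That reducing noise can make a problem harder is familiar from semirandom models [9]. We charge one unit for an access to a whole fragment. When $m=\Theta(\log n)$, a packed fragment occupies $O(1)$ machine words, so Theorem 7 is a word RAM lower bound that is superlinear in the number of input words. It does not exclude an $O(nm)$ time algorithm that reads only a few entries on each visit to a row, or one that uses $n^{1-o(1)}$ bits of memory.

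Our hard instances hide $s$ correlated rows among independent ones. For $s=2$, this is a form of the light bulb problem [21]. Memory lower bounds for such planted problems are known when the data arrive as a stream [8, 10, 17]. For adaptive access, the closest work is that of Ajtai [1] and of Beame, Saks, Sun and Vee [5]. With space $S$, the latter prove randomized time bounds of the form $\Omega(n\sqrt{\log(n/S)/\log\log(n/S)})$ for element distinctness and $\Omega(n\log(n/S))$ for Hamming closeness. Those results show that a fast program overlooks a single equal or close pair. Here the program is promised a growing number of mutually correlated rows, and it wins by noticing any two of them. We must show that it overlooks all of them at once, under the distribution that the model prescribes. To our knowledge, Theorem 6 is the first bound of this kind for adaptive programs.

We take from [1, 4, 5, 6] the idea of cutting a computation into phases and conditioning until several sets of rows become independent. In our setting, this conditioning reveals many bits about every row, so the rows no longer look fresh. The new step is to show that these bits say almost nothing about the hidden haplotype. Because of the noise, only a small family of tests matters, and a martingale argument shows that the rows pass all of these tests.

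## 2. The Probabilistic Model and the Programs

Let $\Sigma_1=\{A,B\}$ and $\Sigma_2=\{A,B,-\}$, where $-$ is a hole, and let $[n]=\{1,\dots,n\}$. For $X,Y\in\Sigma_2^m$, let $\mathit{diff}(X,Y)$ be the fraction of the $m$ sites at which one sequence has $A$ and the other has $B$. For a set $R$ of rows, $\mathit{vote}(R)\in\Sigma_1^m$ has at each site the more frequent of $A$ and $B$, with ties going to $A$.

Throughout, $\alpha_1>0$, $\alpha_2\ge0$ and $0<\beta\le1$ are constants, and
$$\delta=1-2\alpha_1-\alpha_2>0.$$
Thus $0<\beta^*<1$. If $\delta\le 0$, the fragments can be independent of the haplotypes, and reconstruction is impossible.

**The Probabilistic Singular Haplotype Reconstruction Problem** ([7]): An *$(n,m,s)$-instance* specifies $G_1,G_2\in\Sigma_1^m$ with $\mathit{diff}(G_1,G_2)\ge\beta$, a partition $[n]=N_1\cup N_2$ with $\min(|N_1|,|N_2|)=s\ge1$, and a random matrix $M\in\Sigma_2^{n\times m}$ with independent entries. For $i\in N_a$, the entry $M[i,j]$ is the letter opposite to $G_a[j]$ with probability at most $\alpha_1$, and is a hole with probability at most $\alpha_2$. An algorithm sees only $M$. It *succeeds* if it outputs $G_1$ and $G_2$ in either order.

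For lower bounds we use multiway branching programs. A *$(T,S)$-program* has one start state and at most $2^S$ states at each time $1,\dots,T$. Each state before time $T$ names a row to access, and the content of that row determines the next state. The final state determines the output. A randomized program is a distribution over such programs. Thus computation and random bits are free. An algorithm with a write-only output tape fits this definition with $O(m)$ extra bits.

We will cut the $T$ steps into $r$ consecutive *phases*. On a given input, the *trace* is the list of states at the ends of the phases. The *type* of a row is the set of phases in which it is accessed.

A *noisy channel* consists of a distribution $\pi_0$ on $\Sigma_1$ that gives both letters positive probability, and distributions $q_A,q_B$ on $\Sigma_2$ whose supports intersect. For $G\in\Sigma_1^m$, define
$$\pi=\pi_0^m,\qquad \mu_G=q_{G[1]}\times\cdots\times q_{G[m]},\qquad \mu=\sum_G\pi(G)\mu_G .$$
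Note that $\mu$ is a product distribution. Let $V$ be its support, write $\mu(g)$ for the mean of a function $g$ on $V$, and put $\ell_G(v)=\mu_G(v)/\mu(v)$. For $\mathcal B\subseteq\Sigma_1^m$, let
$$g_{\mathcal B}(v)=\sum_{G\in\mathcal B}\pi(G)\ell_G(v).$$
This is the posterior probability of $\mathcal B$ given one noisy copy $v$. Hence $0\le g_{\mathcal B}\le1$ and $\mu(g_{\mathcal B})=\pi(\mathcal B)$.

## 3. Technical Lemmas

We use the following form of the Hoeffding and Azuma bounds.

**Lemma 1.** ([3, 13]) *Let $X_1,\dots,X_k$ take values in $[-1,1]$ and be either independent or a martingale difference sequence. Let $X$ be their sum. For $\lambda>0$, each of the events $X\ge \mathbb EX+\lambda$ and $X\le \mathbb EX-\lambda$ has probability at most $e^{-\lambda^2/(2k)}$.*

Call a site *clear* for a set $R$ of rows if the haplotypes of all rows in $R$ have the same letter there.

**Lemma 2.** *Let $R$ be a fixed set of $t$ rows. At each clear site, $\mathit{vote}(R)$ is wrong with probability at most $e^{-\delta^2t/2}$. If this bound is at most $\epsilon/2$, then with probability at most $e^{-\epsilon^2m/8}$, $\mathit{vote}(R)$ is wrong at more than $\epsilon m$ clear sites.*

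**Proof:** Score an entry $1$ if it is correct, $-1$ if it is wrong, and $0$ if it is a hole. Each score has mean at least $\delta$, and a wrong vote requires a total score of at most $0$. Lemma 1 gives the first bound. The sites are independent, so a second use of Lemma 1 gives the other. ∎

The next lemma approximates all the functions $g_{\mathcal B}$ by a small family. It rests on the standard fact that noise damps high-degree Fourier coefficients (see [19]).

**Lemma 3.** *For every noisy channel there is a constant $\rho\in[1/2,1)$ with the following property. Let $D\ge1$ be an integer and $Q=(m+1)^D$. There is a family $\mathcal N$ of at most $(3Q^2)^Q$ functions $V\to[0,1]$ such that, for every $\mathcal B$, some $g\in\mathcal N$ satisfies $\mu((g-g_{\mathcal B})^2)\le2\rho^{2D}$.*

**Proof:** Let $\chi:\Sigma_1\to\mathbb R$ have mean $0$ and variance $1$ under $\pi_0$. Let $\psi(y)$ be the conditional mean of $\chi$ at the input letter, given that the channel outputs $y$. Then $\mathbb E\psi=0$. Some output leaves the letter undetermined, so $\mathbb E\psi^2<1$. Choose $\rho\in[1/2,1)$ with $\mathbb E\psi^2\le\rho^2$.

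Expand the indicator of $\mathcal B$ in the orthonormal basis given by products of $\chi$:
$$1_{\mathcal B}(G)=\sum_{J\subseteq[m]}c_J\prod_{j\in J}\chi(G[j]),\qquad |c_J|\le1 .$$
Taking conditional means gives $g_{\mathcal B}(v)=\sum_Jc_J\prod_{j\in J}\psi(v[j])$. The products in this sum are orthogonal under $\mu$, and their squared norms are at most $\rho^{2|J|}$.

At most $Q$ sets $J$ have $|J|\le D$. Since $\rho^{-D}\le Q$, we can cut $[-1,1]$ into at most $3Q^2$ intervals of length at most $\rho^D/\sqrt Q$. Put $\mathcal B$ and $\mathcal B'$ in the same class if their coefficients fall in the same interval for every $|J|\le D$. For two such sets, Parseval's identity gives
$$\mu((g_{\mathcal B}-g_{\mathcal B'})^2)\le Q\cdot\frac{\rho^{2D}}Q+\rho^{2D}\pi(\mathcal B\triangle\mathcal B')\le2\rho^{2D}.$$
Let $\mathcal N$ contain one function $g_{\mathcal B'}$ from each class. ∎

We next show that a program with small memory cannot bias the contents of the rows of any one type.

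**Lemma 4.** *Consider a deterministic $(T,S)$-program cut into $r$ phases, whose input $x$ has independent rows $x_1,\dots,x_n\sim\mu$. Let $\mathcal N$ be a finite family of functions $V\to[0,1]$, and let $\Delta>0$. With probability at least $1-2^{rS+r+1}n^2|\mathcal N|e^{-\Delta^2/(2n)}$, we have*
$$\Big|\sum_{i\in I:\ \mathrm{type}(i)=P}\big(g(x_i)-\mu(g)\big)\Big|\le2^{|P|}\Delta$$
*for all nonempty $P\subseteq[r]$, all intervals $I\subseteq[n]$ and all $g\in\mathcal N$.*

**Proof:** Fix $I$, $g$, a set $F\subseteq[r]$ and an arbitrary list $\tau$ of states for the ends of the phases. Simulate the phases in $F$ one after another, starting each from the state prescribed by $\tau$, whether or not $\tau$ is the true trace. Whenever the simulation accesses a row for the first time, its content has distribution $\mu$ given the past. So the sum of $g(x_i)-\mu(g)$ over the accessed rows in $I$ is a sum of at most $n$ martingale differences. By Lemma 1, its absolute value exceeds $\Delta$ with probability at most $2e^{-\Delta^2/(2n)}$.

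A union bound over $I,g,F,\tau$ shows that, with the stated probability, all of these sums are at most $\Delta$ in absolute value. This includes the sums for the true trace. For nonempty $P$, inclusion-exclusion gives
$$1[\mathrm{type}(i)=P]=-\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}\,1[\text{row } i\text{ is accessed in a phase outside }P'].$$
The sum in the lemma is therefore a signed combination of $2^{|P|}$ of these sums. ∎

## 4. When the Dissimilarity Is Above the Threshold

**Theorem 5.** *Assume that $\beta>\beta^*$. There are constants $C,c>0$ and a deterministic algorithm, depending on $\alpha_1,\alpha_2,\beta$, that succeeds on every $(n,m,s)$-instance with probability at least $1-C(ne^{-cm}+me^{-cs})$. It makes three passes over $M$, and uses $O(nm)$ time and $O(m\log n)$ bits of memory.*

**Proof:** Let $\epsilon=(\beta(1-\alpha_1-\alpha_2)-\alpha_1)/5>0$, and fix an integer $t$ with $e^{-\delta^2t/2}\le\epsilon/2$. By taking $C$ large, we may assume that $n$ and $m$ exceed any given constant.

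For $H\in\Sigma_1^m$, let $\Gamma$ be the set of rows $i$ with $\mathit{diff}(M[i],H)\le\alpha_1+2\epsilon$, and define
$$\mathit{split}(H)=(\mathit{vote}(\Gamma),\mathit{vote}([n]\setminus\Gamma)).$$
Given a pair $(H_1,H_2)$, assign each row to the sequence with smaller *diff*, with ties going to $H_1$. The *cost* of the pair is the sum of these $n$ values of *diff*. Its *leader* is a sequence of the pair that receives at least $n/2$ rows. The algorithm starts by voting over all small subsets, a device used by Li, Ma and Wang [16].

**Algorithm Split-Twice**

Input: an $n\times m$ matrix $M$ of SNP fragments.

Output: two haplotypes.

1. Store the first $2t-1$ rows. In the first pass, compute $\mathit{split}(\mathit{vote}(R))$ for every set $R$ of $t$ stored rows.
2. In the second pass, compute the cost and leader of each of these pairs. Let $H$ be the leader of a pair of minimum cost.
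3. In the third pass, compute and return $\mathit{split}(H)$.

**End of Algorithm**

Call $H\in\Sigma_1^m$ *good* if $\mathit{diff}(H,G_a)\le\epsilon$ for $a=1$ or $2$.

**Claim 1.** With probability at least $1-2ne^{-\epsilon^2m/2}-2me^{-\delta^2s/2}$, $\mathit{split}(H)$ is a permutation of $G_1,G_2$ for every good $H$.

The expected *diff* of a row is at most $\alpha_1$ to its own haplotype. It is at least $\beta(1-\alpha_1-\alpha_2)=\alpha_1+5\epsilon$ to the other one. By Lemma 1, except with probability $2ne^{-\epsilon^2m/2}$, the actual values are at most $\alpha_1+\epsilon$ and at least $\alpha_1+4\epsilon$ for all rows. Replacing $G_a$ by a sequence $H$ within $\epsilon$ of it changes each value by at most $\epsilon$. Hence $\Gamma=N_a$. Lemma 2, applied to $N_1$ and $N_2$, completes the proof of Claim 1.

**Claim 2.** With probability at least $1-4^m2^ne^{-\delta^2\epsilon nm/8}$, every pair that costs no more than $(G_1,G_2)$ has a good leader.

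Let $G^{(i)}$ be the haplotype of row $i$. Fix $H_1,H_2$ and a map $\sigma:[n]\to\{1,2\}$ such that
$$\sum_i\mathit{diff}(H_{\sigma(i)},G^{(i)})\ge\epsilon n/4. \tag{2}$$
The quantity
$$m\sum_i\big(\mathit{diff}(M[i],H_{\sigma(i)})-\mathit{diff}(M[i],G^{(i)})\big)$$
is a sum of at least $\epsilon nm/4$ of the independent scores in the proof of Lemma 2. So it is positive except with probability $e^{-\delta^2\epsilon nm/8}$. By a union bound, with the stated probability, every pair whose own assignment satisfies (2) costs more than $(G_1,G_2)$. A leader receives at least $n/4$ rows of one haplotype, so a leader that is not good forces (2). This proves Claim 2.

Some $t$ of the first $2t-1$ rows have the same haplotype. By Lemma 2, their vote is good except with probability $e^{-\epsilon^2m/8}$. By Claim 1, the true pair is then among those computed in Step 1. By Claim 2, $H$ is good, and by Claim 1 again the output is correct. The failure probability in Claim 2 is at most $e^{-m}$ for large $n$ and $m$, so the total has the stated form. The number of sets $R$ is constant, which gives the time and memory bounds. ∎

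## 5. When the Dissimilarity Is at Most the Threshold

In this section, we prove the main lower bound. Fix a noisy channel and consider two ways to generate a sequence $G\sim\pi$ and a matrix $x$ with $n$ rows.

- In the *null experiment*, the rows are independent samples from $\mu$, and are independent of $G$.
- In the *planted experiment*, distinct indices $i_1,\dots,i_s$ are chosen uniformly. Given $G$ and the indices, the rows are independent. Rows $i_1,\dots,i_s$ have distribution $\mu_G$, and the others have distribution $\mu$.

We write $\Pr_0$ and $\Pr_1$ for the two experiments.

**Theorem 6.** *Fix a noisy channel and constants $0<\gamma\le1/2$ and $0<\theta<1$. There is a constant $c>0$ such that the following holds for all large $n$. Assume that the integers $K,s\ge1$ and $m\ge2$ satisfy*
$$Ks^3\ln m\,\ln\ln n\le c\ln n. \tag{3}$$
*Then, for every randomized $(Kn,n^{1-\gamma})$-program and every event $\mathcal E$ determined by its output and $G$, we have $|\Pr_1(\mathcal E)-\Pr_0(\mathcal E)|\le\theta$.*

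**Proof:** By averaging, we may assume that the program is deterministic. Add an initial pass that accesses every row and ignores it, so that no type is empty. The length is now $kn$, where $k=K+1$. Set
$$S=n^{1-\gamma},\qquad \eta=\theta/8,\qquad \epsilon=\eta/s,\qquad d=\lceil sk/\eta\rceil,$$
$$r=4d^2,\qquad u=\lfloor n/r^{d+1}\rfloor,\qquad \kappa=r^{-10ds/\epsilon}.$$
Let $D$ be the least integer with $2\rho^{2D}\le\epsilon^2\kappa$, and let $\mathcal N$ be the family from Lemma 3.

By (3), $d\le\ln n$ for large $n$. Hence $(d+1)\ln r=O(Ks\ln\ln n)$ and $D=O(Ks^3\ln\ln n)$, with constants that depend only on $\theta$ and $\rho$. If $c$ is small enough, (3) therefore gives $r^{d+1}\le n^{\gamma/10}$ and $(m+1)^D\le n^{1/4}$. For large $n$, it follows that
$$u\ge\tfrac12n^{1-\gamma/10},\qquad 2^d\le n^{\gamma/10},\qquad r(S+s)\le u,\qquad \ln|\mathcal N|\le n^{1/2}. \tag{4}$$

Cut the program into $r$ phases of at most $2kn/r$ steps each. In the null experiment, also draw $\mathbf i=(i_1,\dots,i_s)$ uniformly from $[n]^s$, independently of $x$ and $G$.

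To *chunk* a set of rows is to list it in increasing order and cut it into consecutive *chunks* of exactly $u$ rows, followed by a *remainder* of fewer than $u$ rows. For a pair $(x,\mathbf i)$ and each $a\in[s]$, make the following definitions.

- $P_a$ is the type of row $i_a$, and $P_*=\bigcup_aP_a$.
- $Y_a$ is the set of rows whose type contains $P_a$ and is contained in $P_*$.
- $L_a$ is the chunk of $Y_a$ that contains $i_a$, if there is one.
- $U_a$ is the set of rows in $L_a$ whose type is exactly $P_a$, and $U=\bigcup_aU_a$.

Call $(x,\mathbf i)$ *regular* if the sets $P_a$ are pairwise disjoint, $|P_*|\le d$, every $L_a$ exists, and every $U_a$ has at least $u/2$ rows. In a regular pair, the sets $U_a$ are disjoint, and so the indices $i_a$ are distinct.

The *label* of a regular pair consists of the trace, the sets $P_a$ and $L_a$, and the types of all rows in $\bigcup_aL_a$. It determines the sets $U_a$. The *record* $Z$ consists of the label and the contents of all rows outside $U$. Since $en/u\le r^{d+2}$, (4) shows that the number of labels is at most
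$$2^{rS}\,2^{rs}\binom nu^s2^{dsu}\le2^u\,r^{(d+2)su}\,2^{dsu}\le r^{3dsu}. \tag{5}$$

**Claim 3.** In the null experiment, $(x,\mathbf i)$ is regular with probability at least $1-3\eta$.

Fix $x$. The average size of a type is at most $k$. By Markov's inequality, $\sum_a|P_a|>d$ has probability at most $\eta$.

Now fix $a$ and condition on the indices other than $i_a$. Let $F$ be the union of their types, and call a row *shared* if its type meets $F$. At most $2kn|F|/r$ rows are shared. Group the rows by the value of $\mathrm{type}(i)\setminus F$, and chunk each group. These groups do not depend on $i_a$. If $i_a$ is not shared, then $P_a$ is disjoint from the other types and $Y_a$ is the group of $i_a$. If $i_a$ also lies in a chunk, then $U_a$ consists of the unshared rows of that chunk.

The rows that are shared, or lie in a chunk of which more than half is shared, number at most twice the shared rows. Since $\mathbb E|F|\le sk$, the index $i_a$ is among them with probability at most $4sk^2/r$. At most $r^d$ groups correspond to nonempty sets of at most $d$ phases. The index $i_a$ lies in one of their remainders with probability at most $r^du/n\le1/r$.

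Summing over $a$, the pair fails to be regular with probability at most $\eta+4s^2k^2/r+s/r\le3\eta$. This proves Claim 3.

**Claim 4.** In the null experiment, condition on the pair being regular with record $z$. Then $x_{U_1},\dots,x_{U_s},i_1,\dots,i_s$ and $G$ are independent, each $i_a$ is uniform on $U_a$, and $G\sim\pi$.

Let $x^1,\dots,x^s$ be matrices that each occur in a regular pair with record $z$. They agree outside $U$. Let $y$ have these common rows outside $U$, and agree with $x^a$ on $U_a$ for every $a$.

Start each phase from the state prescribed by the trace in $z$. On $x^a$, a phase in $P_a$ accesses no row of $U\setminus U_a$, because those rows have types disjoint from $P_a$. So it runs on $y$ exactly as it does on $x^a$. A phase outside $P_*$ accesses no row of $U$, so it runs in the same way on $y$ and on all the $x^a$. By induction over the phases, $y$ has the trace in $z$, and these are its actual runs.

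Consequently, every row of $\bigcup_aL_a$ has on $y$ the type recorded in $z$. Moreover, $Y_a$ is the set of rows that are accessed in all phases of $P_a$ and in no phase outside $P_*$. It is thus the same for $y$ as for $x^a$, and $L_a$ is one of its chunks. Hence $(y,\mathbf j)$ is regular with record $z$ for every $\mathbf j\in U_1\times\cdots\times U_s$.

We have shown that the event $Z=z$ fixes the rows outside $U$ and is a Cartesian product in the variables $x_{U_1},\dots,x_{U_s},i_1,\dots,i_s$, with factor $U_a$ for $i_a$. It does not involve $G$. The null distribution is a product distribution, so Claim 4 follows.

For a record $z$ and a fixed sequence $H\in\Sigma_1^m$, define
$$w_{z,a}(H)=\mathbb E_0[\ell_H(x_{i_a})\mid Z=z].$$
Let $1_{\rm reg}$ be the indicator of regularity, and write $(b)_+=\max(b,0)$.

**Claim 5.** For each $a$, we have $\mathbb E_0\big[1_{\rm reg}\,(1-w_{Z,a}(G))_+\big]\le4\epsilon+2/n$.

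For each record $z$, let $\mathcal B=\{H:w_{z,a}(H)<1\}$ and $f_z=g_{\mathcal B}$. By Claim 4,
$$\mathbb E_0\big[(1-w_{z,a}(G))_+\mid Z=z\big]
=\sum_{H\in\mathcal B}\pi(H)(1-w_{z,a}(H))
=\mathbb E_0\Big[\mu(f_z)-\frac1{|U_a|}\sum_{i\in U_a}f_z(x_i)\,\Big|\,Z=z\Big]. \tag{6}$$
Choose $g_z\in\mathcal N$ with $\mu((g_z-f_z)^2)\le\epsilon^2\kappa$, and let $X_z=\{v:|g_z(v)-f_z(v)|>\epsilon\}$. Then $|\mu(g_z)-\mu(f_z)|\le\epsilon$ and $\mu(X_z)\le\kappa$. We consider two bad events for a regular pair.

*Event 1. The average of $g_Z(x_i)$ over $U_a$ differs from $\mu(g_Z)$ by more than $\epsilon$.*

Every row of type $P_a$ lies in $Y_a$. So $U_a$ is exactly the set of rows of type $P_a$ in the interval from $\min L_a$ to $\max L_a$. Apply Lemma 4 with $\Delta=n^{1-\gamma/3}$. Its conclusion fails with probability at most
$$\exp\big(O(n^{1-\gamma}\ln^2n)-n^{1-2\gamma/3}/2\big)\le1/n.$$
That conclusion covers all types, intervals and functions in $\mathcal N$ at once. When it holds, (4) bounds the difference by $2^d\Delta/(u/2)\le4n^{-2\gamma/15}\le\epsilon$. Thus Event 1 has probability at most $1/n$.

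*Event 2. More than $\epsilon u/2$ rows of $U_a$ have their contents in $X_Z$.*

Fix a possible label, without conditioning on its occurrence. It specifies sets $U$ and $U_a$. Together with the rows outside $U$, it specifies a value $z$ and a set $X_z$, which we take to be empty if $z$ is not a possible record. Given the rows outside $U$, the at most $u$ rows in $U_a$ are independent samples from $\mu$. More than $\epsilon u/2$ of them lie in $X_z$ with probability at most
$$2^u\kappa^{\epsilon u/2}=2^ur^{-5dsu}.$$
By (5) and a union bound over labels, Event 2 has probability at most $2^{-u}\le1/n$.

The expression inside the last expectation in (6) is always at most $1$. Suppose that neither event occurs. Replacing $f_z$ by $g_z$ changes its first term by at most $\epsilon$. It changes the second term by at most $2\epsilon$, since $|U_a|\ge u/2$. After the replacement, the expression is at most $\epsilon$. So it was at most $4\epsilon$, and averaging over $z$ proves Claim 5.

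We now compare the two experiments. In the planted experiment, each tuple of distinct indices has probability at least $n^{-s}$. For a regular pair, therefore,
$$\Pr\nolimits_1(x,\mathbf i,G)\ge\Pr\nolimits_0(x,\mathbf i,G)\prod_a\ell_G(x_{i_a}).$$
The record contains the final state, so on regular pairs $\mathcal E$ is determined by $Z$ and $G$. By Claim 4,
$$\Pr\nolimits_1(\mathcal E)\ge\mathbb E_0\Big[1_{\rm reg}1_{\mathcal E}\prod_a\ell_G(x_{i_a})\Big]=\mathbb E_0\Big[1_{\rm reg}1_{\mathcal E}\prod_aw_{Z,a}(G)\Big].$$
Nonnegative numbers $w_a$ satisfy $\prod_aw_a\ge1-\sum_a(1-w_a)_+$. Claims 3 and 5 now give
$$\Pr\nolimits_1(\mathcal E)\ge\Pr\nolimits_0(\mathcal E)-3\eta-s(4\epsilon+2/n)\ge\Pr\nolimits_0(\mathcal E)-\theta .$$
The same inequality for the complement of $\mathcal E$ completes the proof. ∎

**Theorem 7.** *Assume that $\beta\le\beta^*$, and let $0<\gamma\le1/2$ and $0<\theta<1$ be constants. There is a constant $c>0$ such that the following holds for all large $n$ and $m$, and all positive integers $K,s$ that satisfy (3). For every randomized $(Kn,n^{1-\gamma})$-program, there is an $(n,m,s)$-instance on which it succeeds with probability less than $\theta$.*

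*In particular, let $C\ge1$ be any constant, $m=\lceil C\ln n\rceil$ and $s=\lceil C\ln m\rceil$. A program with $n^{1-\gamma}$ bits of memory that succeeds with probability at least $\theta$ on every $(n,m,s)$-instance needs $\Omega(n\ln n/(\ln\ln n)^5)$ accesses.*

**Proof:** Use the channel with $\pi_0(B)=\beta^*$ and the following output probabilities.

| | $A$ | $B$ | $-$ |
|---|---|---|---|
| $q_A$ | $1-\alpha_2$ | $0$ | $\alpha_2$ |
| $q_B$ | $\alpha_1$ | $1-\alpha_1-\alpha_2$ | $\alpha_2$ |

Both distributions can output $A$, so this is a noisy channel. A sample from $\mu_G$ is a legal fragment of $G$. Under $\mu$, each entry is independently $B$ with probability $\beta^*(1-\alpha_1-\alpha_2)=\alpha_1$, and a hole with probability $\alpha_2$. So a sample from $\mu$ is a legal fragment of the sequence $A^m$.

Call $G$ *valid* if it has at least $\beta m$ letters $B$. Since $\beta\le\beta^*$, the central limit theorem shows that $G$ is valid with probability at least $1/3$ for large $m$. Given a valid $G$ and the planted indices, the planted experiment is an $(n,m,s)$-instance with $G_1=A^m$ and $G_2=G$.

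Let $\mathcal E$ be the event that $G$ is one of the two output sequences, and let $\lambda=\max(\beta^*,1-\beta^*)<1$. In the null experiment, the output is independent of $G$, so $\Pr_0(\mathcal E)\le2\lambda^m$. Theorem 6, applied with $\theta/4$, gives
$$\Pr\nolimits_1(\mathcal E\mid G\text{ is valid})\le3(\theta/4+2\lambda^m)<\theta$$
for large $m$. Hence the success probability is less than $\theta$ for some valid $G$ and some planted indices. For the last statement, take the largest $K$ allowed by (3). ∎

If $C$ is large, the bound (1) tends to $0$ for these values of $m$ and $s$. Thus, when $\beta\le\beta^*$, no algorithm with $O(n)$ accesses and $n^{1-\Omega(1)}m^{O(1)}$ bits of memory attains (1), whatever its constants are.

## 6. When the Matrix Is Scanned in Order

A *$p$-pass program* accesses the rows $1,\dots,n$ in order, $p$ times. For such programs, the same instances remain hard when $s$ is as large as $n^{1/2-\Omega(1)}$. The proof is a standard reduction in the style of [2].

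We use the following result of Gronemeier [12] and Jayram [14]. Suppose that $s\ge2$ players hold subsets of $[N]$, which either are pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Every randomized blackboard protocol that distinguishes these cases with error at most $1/3$ writes $\Omega(N/s)$ bits.

**Theorem 8.** *Assume that $\beta\le\beta^*$. There is a constant $C$ such that the following holds for $m\ge C\ln n$ and $2\le s\le n/2$. If a randomized $p$-pass program with $S$ bits of memory succeeds with probability at least $0.9$ on every $(n,m,s)$-instance, then $p(S+\ln n)=\Omega(n/s^2)$.*

**Proof:** Let $N=n-s+1$, and use the channel of Theorem 7. With shared random bits, the players draw independent sequences $G^e\sim\pi$ for $e\in[N]$. Each player generates one row from $\mu_{G^e}$ for each element $e$ that it holds. This gives at most $n$ rows, and the last player adds rows from $\mu$ until there are $n$. The players run the program by passing its state along. The last player then announces an element $e$, if there is one, such that $G^e$ is in the output. The players accept if all of them hold $e$.

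They never accept disjoint sets. Suppose that $e^*$ is a common element. Every other $G^e$ is used at most once. So, given a valid $G^{e^*}$, the matrix is an $(n,m,s)$-instance. The sequences $A^m,G^1,\dots,G^N$ are distinct except with probability $n^2\lambda^m$, which is at most $0.05$ for large $C$. Hence the players accept with probability at least $0.9/3-0.05=1/4$. Four repetitions raise this above $2/3$.

The protocol writes $O(ps(S+\ln n))$ bits, including the $O(\ln n)$ bits needed to remove the shared randomness [18]. The cited bound gives the theorem. ∎

## 7. When Polynomial Time Is Allowed

In this section, we show that the matrix still determines the haplotypes below the threshold, and that small memory alone is no obstacle.

**Theorem 9.** *For every constant $\beta>0$, there are a constant $C$ and a deterministic algorithm, depending on $\alpha_1,\alpha_2,\beta$, that succeeds with probability $1-o(1)$ on every $(n,m,s)$-instance with $m\ge C\ln n$ and $s\ge C\ln m$. It uses $O(n^Cm)$ time and $O(m\log n)$ bits of memory.*

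**Proof:** Let $\epsilon=\beta\delta^2/13$, and fix $t$ with $e^{-\delta^2t/2}\le\epsilon/2$. We may assume that $s\ge t$. Encode $A$, $B$ and $-$ as $1$, $-1$ and $0$.

**Algorithm Farthest-Votes**

Input: an $n\times m$ matrix $M$ of SNP fragments.

Output: two haplotypes.

1. Find sets $R,R'$ of $t$ rows each that maximize $\mathit{diff}(\mathit{vote}(R),\mathit{vote}(R'))$. Let $J'$ be the set of sites at which these votes differ.
2. Let $\Gamma$ consist of row $1$ and all rows $i>1$ with $\sum_{j\in J'}M[1,j]M[i,j]>0$.
3. Return $\mathit{vote}(\Gamma)$ and $\mathit{vote}([n]\setminus\Gamma)$.

**End of Algorithm**

Let $J$ be the set of sites at which $G_1$ and $G_2$ differ. By Lemma 2, except with probability $n^te^{-\epsilon^2m/8}$, every vote of $t$ rows is wrong at no more than $\epsilon m$ of its clear sites. Sites outside $J$ are always clear, so $|J'\setminus J|\le2\epsilon m$. A choice with $R\subseteq N_1$ and $R'\subseteq N_2$ shows that $|J'|\ge|J|-2\epsilon m$. Hence
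$$|J\triangle J'|\le6\epsilon m<\delta^2|J|/2.$$

For $i>1$, the sum $\sum_{j\in J}M[1,j]M[i,j]$ has mean at least $\delta^2|J|$ if rows $1$ and $i$ have the same haplotype. Otherwise its mean is at most $-\delta^2|J|$. By Lemma 1, except with probability $ne^{-\delta^4\beta m/8}$, all of these sums have the correct sign and absolute value at least $\delta^2|J|/2$. Replacing $J$ by $J'$ preserves their signs, so $\Gamma$ is $N_1$ or $N_2$.

By Lemma 2, the votes of $N_1$ and $N_2$ are correct except with probability $2me^{-\delta^2s/2}$. For large $C$, all three failure probabilities tend to $0$. The algorithm takes $O(n^{2t}m)$ time and stores $O(m)$ counters and indices. ∎

## 8. Numerical Comparison

Table 1 lists the supremum of the values of $\alpha_1$ allowed by each guarantee, for the settings of $\beta$ and $\alpha_2$ in the experiments of [7]. The values are computed from the formulas. The last column is $\beta(1-\alpha_2)/(1+\beta)$, which is optimal in the sense of Theorems 5 and 7.

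| $\beta$ (%) | $\alpha_2$ (%) | SHR-One (%) | SHR-Two (%) | Exact threshold (%) |
|---|---|---|---|---|
| 10 | 20 | 2.50 | 2.73 | 7.27 |
| 20 | 10 | 5.00 | 6.67 | 15.00 |
| 20 | 20 | 5.00 | 5.00 | 13.33 |
| 20 | 30 | 5.00 | 3.33 | 11.67 |
| 30 | 20 | 7.50 | 6.92 | 18.46 |

Table 1: Tolerable inconsistency rates

The condition $\beta>4\alpha_1$ of SHR-One implies $\beta>\beta^*$ whenever $\alpha_1+\alpha_2\le3/4$. It need not do so for larger rates, as the example $\alpha_1=0.01$, $\alpha_2=0.8$, $\beta=0.05$ shows. By Theorem 7, the assumption in [7] that the rates are small therefore cannot be dropped. The analysis there uses a triangle inequality for *diff*, which can fail in the presence of holes.

We leave open whether $\beta^*$ remains the threshold when accesses are charged per entry, or when memory is unrestricted. In the latter case, the hard instances lead to the study of fast algorithms for the light bulb problem [11].
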